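# A FOURTH-ROOT LOWER BOUND FOR BLACK-BOX NEWTON METHODS FOR CONVEX QUADRATIC PROGRAMMING WITH UPPER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The predictor-corrector algorithm of Guo and Wu solves a convex quadratic program with upper bounds in $O(\sqrt nL)$ Newton steps. We prove a lower bound for all methods that learn about the Hessian only from such steps. A method may be randomized. At each step it chooses arbitrary nonnegative diagonal weights and $q$ right-hand sides, and it receives the exact solutions. All other computation is free. For large $n$ and
$$1\le k\le \min\{\sqrt\kappa,\ (n/q)^{1/4}\}/\ln^5 n,$$
we construct random problems with $n$ variables and condition number at most $\kappa$ on which, with high probability, $k$ steps fail to reduce the objective error of a given starting point by more than a factor 7. Thus no polylogarithmic iteration bound is possible in this model, even with $n^{1-\delta}$ right-hand sides per step. For $\kappa\le\sqrt{n/q}$ the bound is optimal up to logarithmic factors.

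## 1. Introduction

Guo and Wu [1] combined the predictor step of Mizuno, Todd and Ye [2] with the step of Monteiro and Adler [3], and obtained an $O(\sqrt nL)$-iteration algorithm for convex quadratic programming with upper bounds. Their aim was to get more progress out of each Newton system. We ask how much progress is possible when the weights and right-hand sides of these systems may be chosen in any way at all.

The closest published lower bounds are of two kinds. Those of Todd and Ye [4], Deza, Nematollahi and Terlaky [5], and Allamigeon, Gaubert and Vandame [6] restrict the search directions or require the iterates to follow a central path. Those of Nemirovsky and Yudin [7], and the randomized bounds of [8, 9, 10], allow arbitrary iterates, but give access to a quadratic only through matrix-vector products. One Newton step solves the unconstrained quadratic problems used there. Neither kind covers the combination of linear solves, adaptive weights and random right-hand sides by which Lee and Sidford [11] improved the iteration bound for linear programming.

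We show that every such black-box method needs about $\min\{\sqrt\kappa,(n/q)^{1/4}\}$ steps with $q$ right-hand sides each, up to logarithmic factors. This does not reach the $\sqrt n$ of the upper bound in [1].

The hard problem is a chain, as in [7]. Each link hides a sparse vector in a random subspace, as in [12], and the links are joined through the modulus form of complementarity [13]. Two difficulties arise. First, an exact solve depends on the whole chain at once. We control it by a formula of Kac–Rice type [14]. Second, each solve leaks information about every link, and these leaks must not reinforce one another. We show that the law of the answers is dominated by one that is differentially private with respect to the hidden vector. We then use the principle of Dwork et al. [15] that private answers cannot be overfitted.

Section 2 defines the methods and the hard problems. Section 3 proves the lower bound, and Section 4 discusses its consequences and limits.

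## 2. The Methods and the Hard Problems

We take the problem of [1] with unit upper bounds and no equality constraints:
$$(\mathrm{QP})\qquad \min\ f(x)=c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad 0\le x\le e.$$
Here $Q$ is positive definite, $e$ is the vector of ones, and $x^*$ denotes the minimizer.

In a *Newton step of width $q$*, a method chooses nonnegative diagonal matrices $D_1,D_2$ with $D_1+D_2$ nonsingular, and simultaneously $q$ vectors $v$. For each $v$ it receives $d$ and $Qd$, where
$$(D_1+D_2Q)d=v. \tag{1}$$
After elimination of slacks and multipliers, both steps of [1] have this form with $D_2=I$. Products with $Q$ and active set subproblems are also special cases.

A *$k$-step method* is given $c$, a starting point $x^0$ and the extreme eigenvalues of $Q$. It makes $k$ steps and returns a feasible point $\hat x$. All its choices are Borel functions of the previous data and of a random seed.

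**Parameters**

Let $n$ be large, and let $k,q$ be positive integers with
$$k\le\min\{\sqrt\kappa,(n/q)^{1/4}\}/\ln^5n. \tag{2}$$
Put
$$\ell=\lceil\ln n\rceil,\quad h=2k\ell^4,\quad r=1-1/h,\quad T=h/\ell^2,$$
$$N=qh,\quad K_0=hN\ell,\quad S=K_0\ell^3,\quad w=hS(1+\ell^{-2}).$$
We use $(T+1)w\le64qk^4\ell^{18}\le n$ variables. Each remaining variable starts at $1/2$, has objective $\frac12(x_i-\frac12)^2$, and is ignored from now on.

**Layers and links**

There are layers $0,\dots,T$. Each has $S$ *groups* of $h$ *sites*. In each layer, $S/\ell^2$ groups are *bridge* groups and the others are *local*. A local site $j$ owns one variable $x_i$, and we put $\xi_j=e_i$. A bridge site owns two variables, and we put $\xi_j=(e_i-e_{i'})/\sqrt2$.

Absolute values of vectors are taken componentwise. The vectors $\xi_j$, together with the $|\xi_j|$ of the bridge sites, form an orthonormal basis. We call its members *ports*. *Link $t$* is the space $X_t$ spanned by the $\xi_j$ of layer $t$ and the $|\xi_j|$ of the bridge sites of layer $t-1$, with indices modulo $T+1$. Its dimension is $w$. Let $P_t$ be the orthogonal projection on $X_t$.

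**The hidden vector**

Each group $G$ independently chooses a uniform *state*, consisting of one of its sites $j(G)$ and a sign $\epsilon_G$. With $\lambda^2=1+\ell^2(r^{-3}-1)$, define
$$u=\sum_{t=0}^T\lambda^{-t}\sum_{G\text{ in layer }t}\epsilon_G\,\xi_{j(G)},\qquad x^0=\tfrac12\mathbb E|u|,\qquad p=|u|-2x^0.$$
Then $1\le\lambda^{2T}\le \exp(4)$. For $t\ge1$,
$$\|P_tu\|^2=\lambda^{-2t}S,\qquad \|P_tp\|^2=\lambda^{-2t}rS\Big(1+\frac{\lambda^2-1}{\ell^2}\Big)=r^{-2}\|P_tu\|^2.$$
Let $u_t$ and $p_t$ be the unit vectors in the directions of $P_tu$ and $P_tp$. Their coordinates in the ports are $O(S^{-1/2})$.

**The objective**

A *reflection* is a symmetric orthogonal map of trace zero. It is *uniform* if its law is invariant under orthogonal conjugation. Given $u$, choose independently for $t=1,\dots,T$ a uniform reflection $R_t$ of $X_t$, conditioned on
$$\|R_tp_t-u_t\|\le n^{-10}. \tag{3}$$
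Let $R$ equal $R_t$ on $X_t$ for $t\ge1$, and the identity on $X_0$. Put
$$Q=(I-rR)(I+rR)^{-1},\qquad c=x^0-Qx^0+\tfrac12P_0\big[p-u-Q(p+u)\big].$$
The eigenvalues of $Q$ are $(2h-1)^{\pm1}$, so its condition number is at most $\kappa$.

The positive and negative parts of $u$ are $u_\pm=x^0+(p\pm u)/2$. Moreover,
$$Q(p+u)-(p-u)=(I+Q)(u-rRp).$$
Hence (3) gives $\|\nabla f(u_+)-u_-\|\le n^{-8}$. Since $u_+$ is feasible and complementary to $u_-$, strong convexity yields
$$\|x^*-u_+\|=o(1),\qquad f(u_+)-f(x^*)=o(1). \tag{4}$$

Finally, substitute $a=d+Qd$ and $b=(d-Qd)/r$ in (1). After a known rescaling of $v$, the answer to a solve is the pair $(a,b)$ with
$$a=\Lambda b+v,\qquad b=Ra, \tag{5}$$
where $\Lambda=r(D_1+D_2)^{-1}(D_2-D_1)$ is diagonal and $\|\Lambda\|\le r$.

## 3. Complexity Results

We fix the seed of the method and reveal layers $0$ and $T$ to it. It can then compute $c$ by one additional step, so there are at most $m=q(k+1)\le N/\ell^4$ solves. The *transcript* $\tau$ is the list of data received so far.

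All estimates are uniform as $n\to\infty$. An event is *negligible* if its probability is $e^{-\Omega(N)}$. Since $n^{O(m)}=e^{o(N)}$, a union of $n^{O(m)}$ negligible events is negligible. We use two standard inequalities.

- A martingale with increments bounded by $B$ and total conditional variance at most $V$ exceeds $x$ with probability at most $\exp(-x^2/(2V+2Bx/3))$ [16].
- A 1-Lipschitz nonnegative function on the unit sphere of a $d$-dimensional space deviates from its root mean square by more than $x$ with probability $O(e^{-\Omega(dx^2)})$.

Let $Z_t$ be the span of the vectors $P_ta,P_tb$ in the transcript. It is invariant under $R_t$, and $\tau$ determines $R_t$ on it. A link $t\ge1$ is called *$K$-quiet* if
$$|p_t^Tu_t|\le1/\ell,\qquad \|P_{Z_t}p_t\|^2+\|P_{Z_t}u_t\|^2\le2K/w.$$
We shall prove that almost all links stay $K_0$-quiet. The first lemma describes what exact solves reveal about uniform reflections.

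**Lemma 3.1.** *Take one or two subspaces, of codimension 0 or 2 in distinct links. Suppose that $R$ acts on them by independent uniform reflections and is fixed on their orthogonal complement. After at most $m$ solves, let $Y_i$ be the parts of these subspaces orthogonal to all answers. Conditionally on $\tau$, the following hold.*

(i) *For fixed nonzero $x_i\in Y_i$, the joint law of the $Rx_i$ has density between $n^{-O(m)}$ and $n^{O(m)}$ with respect to its law under independent uniform reflections of the $Y_i$.*

(ii) *In the case of one subspace, let $\Lambda$ be any linear map of $Y_1$ with $\|\Lambda\|\le1-n^{-4}$, and let $0\ne v\in Y_1$. Let $b=R(\Lambda b+v)$ and $\omega=b/\|b\|$. For each subset $\mathcal E$ of the unit sphere, of uniform measure $|\mathcal E|$,*
$$\mathbb P\big(\omega\in\mathcal E,\ |\omega^TR\omega|\le1/w\big)\le n^{O(m)}|\mathcal E|.$$

*Proof.* For a unit vector $x$ and a uniform reflection in dimension $d$, the variable $(1+x^TRx)/2$ has law $\mathrm{Beta}(d/4,d/4)$. So $Rx$ has density $\psi(x^T\omega)$ with respect to the uniform measure on the sphere, where
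$$\psi(\alpha)=C_d(1-\alpha^2)^{-(d-2)/4},\qquad C_d=\Theta(1). \tag{6}$$

Consider one solve. Eliminate the components in the subspace on which $R$ is already known. On that subspace $a$ and $b$ have equal norms. The remaining components $a_i,b_i$ therefore satisfy (5) with a new, possibly nondiagonal, matrix $\Lambda$ of norm at most $r$. The new $v$ is linear in the old one.

Each $b_i$ is analytic in the reflections. If it vanishes identically, the solve does not involve that reflection and we drop the index $i$. Otherwise $b_i\neq0$ almost surely. In that case also $a_i\ne\pm b_i$ almost surely. Indeed, after the other reflection is fixed and eliminated, equality would make the fixed vector $(\pm I-\Lambda)^{-1}v$ an eigenvector of $R$.

Write $b_i=\rho_i\omega_i$ and $a_i=\rho_i\nu_i$ with unit vectors $\omega_i,\nu_i$. Given $\omega$, the radii solve $\rho_i=\|(\Lambda b+v)_i\|$, which is a fixed point equation for a contraction. So $\omega$ determines the answer, and $\nu=\nu(\omega)$ is smooth where the radii are positive. The direction of the answer is the unique solution of $R\nu(\omega)=\omega$. Differentiation gives
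$$(I-R\,\partial\nu)\,d\omega=(dR)\nu.$$

Under a variation of $\omega$, the vector $(I-R\Lambda)\,db$ has radial components zero and tangential components $\rho_i(d\omega_i-R\,d\nu_i)$. Thus $I-R\,\partial\nu$ is similar to the Schur complement of the radial block of $I-R\Lambda$. Its determinant is
$$J=\frac{\det(I-R\Lambda)}{\det(I-B)},\qquad B_{ii'}=\nu_i^T\Lambda\omega_{i'},\qquad\|B\|\le\|\Lambda\|.$$
The maps $R\mapsto\omega$ and $R\mapsto R\nu$, with $\nu$ frozen, have the same fibre over $\omega$, and their normal Jacobians differ by the factor $J$. By the co-area formula, the joint law of $(\omega,R)$ for uniform reflections is
$$\prod_i\psi(\nu_i^T\omega_i)\;J\;d\omega\times(\text{uniform law of }R\text{ given }R\nu=\omega). \tag{7}$$
This calculation holds whenever $\|\Lambda\|<1$.

By induction, the law of the reflections of the $Y_i$ given $\tau$ has a density $H$ proportional to a product of at most $m$ determinants $\det(I-R\Lambda)$. If $R-R'$ has bounded rank, then $(I-R\Lambda)^{-1}(I-R'\Lambda)$ has boundedly many eigenvalues different from 1, and each has modulus $n^{O(1)}$. Hence $H(R')\le n^{O(m)}H(R)$.

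Prescribing $Rx=x'\ne\pm x$ amounts to prescribing the two orthogonal eigenvectors $x\pm x'$. Any two such prescriptions are conjugate by an orthogonal map that moves at most four dimensions. The corresponding uniform laws can thus be coupled so that the reflections differ by bounded rank. It follows that the conditional mean of $H$ varies by a factor at most $n^{O(m)}$ over all prescriptions. Its average is 1, which proves (i).

For (ii), the density of $\omega$ is $\psi(\nu^T\omega)\,\mathbb E[HJ\mid R\nu=\omega]$. The second factor again varies by at most $n^{O(m)}$. As $\psi\ge C_d$, this factor is at most $n^{O(m)}$ everywhere. Finally, $\psi=O(1)$ where $|\nu^T\omega|\le1/w$. ∎

To use (ii) we must balance the two eigencomponents of an answer. For real $\sigma$, define the *boost*
$$a^\sigma=a\cosh\sigma+b\sinh\sigma,\qquad b^\sigma=a\sinh\sigma+b\cosh\sigma.$$
It multiplies $a\pm b$ by $e^{\pm\sigma}$, so it preserves the relation $b=Ra$ and the form $\|b\|^2-\|a\|^2$. The graphs of strict contractions are exactly the half-dimensional subspaces on which this form is positive definite. Therefore boosts, even with different $\sigma$ on different links, turn $a=\Lambda b+v$ into an equation of the same form.

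We take $\sigma$ in the grid $\Sigma=\{i/w:\ i\in\mathbb Z,\ |i|\le\ell w\}$. If $\|\Lambda\|\le r$, the new matrix satisfies $1-\|\Lambda'\|^2\ge e^{-2\ell}/h$, and so $\|\Lambda'\|\le1-n^{-4}$.

Consider a step, and let $V$ be the span of its right-hand sides. Put $u_t'=R_tp_t$. Let $Y_t$ be the orthogonal complement in $X_t$ of $Z_t+\operatorname{span}\{p_t,u_t'\}$, with $\tau$ and $Z_t$ taken before the step.

**Lemma 3.2.** *Let $t\ge1$, and let $\mathcal M$ be a family of $n^{O(1)}$ matrices determined by $\tau$, $u$ and $u_t'$. Outside a negligible event, the following holds for every $v\in V$ whose answer has a nonzero component in $Y_t$. There is $\sigma\in\Sigma$ such that the direction $\omega$ of the $Y_t$-component of $b^\sigma$ satisfies $\omega^TR\omega=o(1)$ and*
$$\|M\omega\|=\|M\|_F/\sqrt w+O\big(\|M\|\sqrt{N/w}\big)\qquad(M\in\mathcal M). \tag{8}$$

*Proof.* Condition on $u$, $u_t'$, the other reflections and $\tau$. Lemma 3.1 applies. After elimination, the $Y_t$-components satisfy (5), with $v$ in a fixed space of dimension at most $q$. Fix a unit vector $v$ in this space, and put $y=(a+b)/2$ and $z=(a-b)/2$. Then
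$$(I-\Lambda)y+(I+\Lambda)z=v.$$
If $\|z\|\le\|y\|/(8h)$, the fixed vector $x=(I-\Lambda)^{-1}v$ satisfies $\|x-y\|\le\|y\|/4$, and so $x^TRx\ge\frac78\|x\|^2$. By Lemma 3.1(i), this has probability at most $n^{O(m)}e^{-\Omega(w)}$. The case $\|y\|\le\|z\|/(8h)$ is symmetric. In the remaining case,
$$\omega^TR\omega=\tanh\big(2\sigma+\ln(\|y\|/\|z\|)\big)$$
has modulus at most $1/w$ for some $\sigma\in\Sigma$.

Since $Y_t$ has codimension $O(m)$ in $X_t$, a uniform direction in $Y_t$ violates (8) with negligible probability. Apply Lemma 3.1(ii) for every $\sigma\in\Sigma$ and every $v$ in an $n^{-10}$-net of the unit sphere of right-hand sides. This net has $n^{O(q)}$ points. The linear map $v\mapsto b^\sigma$ has condition number at most $n^4$, so the estimates extend from the net to all $v$. ∎

Next we compute the likelihood of a hidden pair. A *candidate* for link $t$ is a pair $\tilde p,\tilde u\in X_t$ with $\|\tilde p\|=\|\tilde u\|\le\ell^2$. Its *defect* is $\|R_tP_{Z_t}\tilde p-P_{Z_t}\tilde u\|$. Let $A$ be the Gram matrix of the orthogonal vectors $y=\tilde p+\tilde u$ and $z=\tilde p-\tilde u$, and let $\Phi$ be the Gram matrix of their projections on $Z_t$. Put
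$$\mathcal L=\left(\frac{\det A}{\det(A-\Phi)}\right)^{w/4}.$$

**Lemma 3.3.** *Fix the reflections of all links but one or two. Let $\mathbb P_0$ be the law of $\tau$ when the remaining reflections are independent and uniform. Choose a candidate for each remaining link, and let $n^{-10}\le s\le n^{-5}$. Let $\pi(\tau)$ be the density of $\tau$ with respect to $\mathbb P_0$ when these reflections are conditioned on $\|R_t\tilde p-\tilde u\|\le s$.*

*Wherever $A-\Phi\succeq I$ for each candidate, we have $\pi\le n^{O(m)}\prod\mathcal L$. If in addition the defects are at most $s/n^2$, then $\pi\ge n^{-O(m)}\prod\mathcal L$.*

*Proof.* By Bayes' formula, $\pi$ is the probability of the conditioning event given $\tau$, divided by its unconditional probability. By Lemma 3.1(i), we may treat the reflections of the spaces $Z_t^\perp\cap X_t$ as independent and uniform, at the cost of a factor $n^{\pm O(m)}$.

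Let $p_\perp,u_\perp$ be the components of a candidate in such a space, whose dimension is $d\ge w-2m$. Let $\delta$ be the defect. The condition on $\omega=Rp_\perp/\|p_\perp\|$ is
$$\|p_\perp\|\|u_\perp\|\,\Big\|\omega-\frac{u_\perp}{\|u_\perp\|}\Big\|^2\le s^2-\delta^2-(\|p_\perp\|-\|u_\perp\|)^2.$$
The right side is at most $s^2$. It is at least $s^2(1-1/n)$ if $\delta\le s/n^2$, since $\big|\|p_\perp\|-\|u_\perp\|\big|=O(\ell^2\delta)$.

The parallelogram spanned by $p_\perp,u_\perp$ has area $\frac12\sqrt{\det(A-\Phi)}\ge\frac12$. Hence the density (6) varies by a bounded factor on the cap above. A cap of radius $\rho\le1/d$ has measure $\Theta(d^{-1/2})\rho^{d-1}$. The probability of the condition is therefore at most
$$n^{O(1)}\Big(2s^2\big/\sqrt{\det(A-\Phi)}\Big)^{d/2},$$
and for small defect the reverse bound holds with $n^{-O(1)}$. The unconditional probability is the case $Z_t=0$. Division proves the lemma. ∎

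A *statistic* of layer $t$ is a sum $F=\sum_GF_G$ over its groups, where $F_G$ is a function of the state of $G$. The functions $F_G$ may depend on $\tau$ arbitrarily. With $\tau$ held fixed and the states uniform, put
$$\bar F=\sum_G\mathbb EF_G,\qquad \|F\|_1=\sum_G\mathbb E|F_G|,\qquad\|F\|_2^2=\sum_G\mathbb EF_G^2.$$
The following lemma says that the method cannot overfit a layer while the two links that contain it are quiet.

**Lemma 3.4.** *Let $1\le t<T$, $K_0\le K\le K_0\ell^{3/2}$ and $\varepsilon=\sqrt{K\ell/S}$. Let $F$ be a statistic of layer $t$. Outside a negligible event, if links $t$ and $t+1$ are $K$-quiet, then*
$$|F-\bar F|=O\big(\varepsilon\|F\|_1+\sqrt{hN}\,\|F\|_2\big). \tag{9}$$

*Proof.* Note that $\varepsilon\le\ell^{-1/4}$. Condition on the other layers and on all reflections except $R_t,R_{t+1}$. The state $\theta$ of layer $t$ is then uniform. Given $\theta$, the transcript has a density $\pi(\theta,\tau)$ with respect to $\mathbb P_0$. Let $\mathcal G$ be the set of $(\theta,\tau)$ for which both links are $K$-quiet.

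For a state $\theta'$ and $i\ge1$, consider the choices of candidates for the two links that differ from the pairs given by $\theta'$ in at most $i$ ports. This set contains an $n^{-10}$-net of $n^{O(i)}$ points. Average the densities of Lemma 3.3, with $s=n^{-5}$, over this net, and sum over $i$ with weights $2^{-i}$. The result $\bar\pi(\theta',\tau)$ has $\mathbb P_0$-mean 1. We claim that for an absolute constant $C$,
$$\pi(\theta,\tau)\le n^{O(m)}e^{C\varepsilon j}\,\bar\pi(\theta',\tau) \tag{10}$$
whenever $(\theta,\tau)\in\mathcal G$ and $\theta'$ differs from $\theta$ in $j$ groups.

To prove (10), we use a rounding argument in the manner of [17]. Put $\beta=\sqrt{K/(S\ell)}\in[\ell^{-2},1]$. Let $\delta$ be a vector with $J\le2j$ nonzero coordinates, each $O(S^{-1/2})$, and let $E$ be a subspace. Consider the polytope
$$\Big\{\zeta\in[0,1/\beta]^J:\ \sum_i\zeta_i=J,\quad \delta-\zeta\circ\delta\perp E\Big\},$$
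where $\circ$ is the componentwise product. It contains the vector of ones. At a vertex, at most $\dim E+1$ coordinates lie strictly between their bounds, and at most $\beta J$ equal $1/\beta$. Thus $\delta-\zeta\circ\delta$ is orthogonal to $E$, differs from $\delta$ in at most $2\beta j+\dim E+1$ coordinates, and has squared norm $O(j/(\beta S))$.

In either link, let $y,z$ belong to $\theta$ and $y',z'$ to $\theta'$. Apply the rounding to $y'-y$ and then to $z'-z$. This gives vectors $d_1,d_2$ that are orthogonal to each other, to $y$, to $z$ and to the space $Z$ of that link. The vectors $y+d_1$ and $z+d_2$ define a candidate that differs from the pair of $\theta'$ in $O(\beta j+m)$ ports.

This candidate has the same $\Phi$ and the same defect as the pair of $\theta$. We may assume that this defect is at most $n^{-10}$, since otherwise $\pi(\theta,\tau)=0$. The matrix $A$ has increased by $\operatorname{diag}(\|d_1\|^2,\|d_2\|^2)$. On $\mathcal G$ we have $A\succeq(2-o(1))I$ and $\operatorname{tr}\Phi\le4K/w=o(1)$. Hence $\|A^{-1}-(A-\Phi)^{-1}\|\le4K/w$ throughout this increase, and $\ln\mathcal L$ falls by at most
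$$K(\|d_1\|^2+\|d_2\|^2)=O\big(Kj/(\beta S)\big)=O(\varepsilon j).$$
Passing to the nearest net point changes $\ln\mathcal L$ by $O(1)$ and leaves the defects below $n^{-7}$. That point has weight at least $n^{-O(\beta j+m)}$ in $\bar\pi$, and $\beta\ell=\varepsilon$. The two bounds of Lemma 3.3 now give (10).

With $\operatorname{dist}$ denoting the number of groups in which two states differ, define
$$\Psi(\theta',\tau)=\max_\theta\ \mathbf 1_{\mathcal G}(\theta,\tau)\,\pi(\theta,\tau)\,e^{-C\varepsilon\operatorname{dist}(\theta,\theta')}.$$
Then $\mathbf 1_{\mathcal G}\pi\le\Psi\le n^{O(m)}\bar\pi$, so $\Psi$ has total integral at most $n^{O(m)}$. It is therefore enough to prove that, for each fixed $\tau$, (9) fails with negligible probability when $\theta$ has law proportional to $\Psi(\cdot,\tau)$.

Changing one group changes $\ln\Psi$ by at most $C\varepsilon$. Under this law, each group therefore has density $1+O(\varepsilon)$ with respect to the uniform law, given the preceding groups. Let $B=\|F\|_2\sqrt{h/N}$. Each group has $2h$ states, so the values of the $F_G$ that exceed $B$ in modulus have total modulus at most
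$$2h\|F\|_2^2/B=2\sqrt{hN}\|F\|_2.$$
Replace these values by zero. The conditional means of the remaining terms differ from their uniform means by $O(\varepsilon\|F\|_1)$ in total, and their conditional variances sum to at most $2\|F\|_2^2$. Outside a negligible event, the martingale inequality bounds the remaining deviation by $O(\sqrt N\|F\|_2+NB)$. This proves (9). ∎

We record two consequences for $K=K_0$. Since $\|F\|_1\le\sqrt S\|F\|_2$, we get
$$|F-\bar F|=O(\sqrt S/\ell)\,\|F\|_2. \tag{11}$$
Next, the inner product of $p_t$ or $u_t$ with a unit vector determined by $\tau$ is a sum of statistics of layers $t-1$ and $t$. These have mean zero and $\|F\|_2=O(w^{-1/2})$. Let $E$ be a subspace of dimension $O(m)$ determined by $\tau$, and apply (11) to a net of its unit sphere. Outside a negligible event, if links $t-1,t,t+1$ are $K_0$-quiet, then
$$\|P_Ep_t\|+\|P_Eu_t\|=O(\eta),\qquad \eta=\frac1{\ell\sqrt h}. \tag{12}$$
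Note also that $\sqrt{hN/w}\le\eta$.

The next two lemmas play the roles of the predictor and corrector lemmas of [1]. The first shows that a step moves a quiet link only into a wider class. The second brings it back.

**Lemma 3.5.** *Outside a negligible event, if all links within distance $\ell+2$ of $t$ are $K_0$-quiet before a step, then link $t$ is $K_0\ell^{3/2}$-quiet after it.*

*Proof.* Fix any $v\in V$. On each of these links $i$, boost the answer by the number $\sigma_i$ of Lemma 3.2. If its $Y_i$-component is zero, $\sigma_i$ will be chosen in (a) below. Modulo $Z_i$, the boosted components are
$$b_i^\circ=\alpha_ip_i+\beta_iu_i'+\rho_i\omega_i,\qquad a_i^\circ=\alpha_iu_i'+\beta_ip_i+\rho_iR\omega_i,$$
where $\rho_i\ge0$ and $\omega_i\in Y_i$ is a unit vector. Put $\mu_i=|\alpha_i|+|\beta_i|$.

Let $|i-t|\le\ell+1$. Since $\Lambda$ is diagonal, the equation $a=\Lambda b+v$ splits over the sites, and boosts preserve this splitting. Its part on $X_i$ gives
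$$g:=a_i^\circ-\Delta b_i^\circ\ \in\ \Gamma_-b_{i-1}^\circ+\Gamma_+b_{i+1}^\circ+E,\qquad\|g\|\le2(\mu_i+\rho_i). \tag{13}$$
Here $\Delta$ is diagonal in the ports, with $\|\Delta\|\le1$. For each bridge site joining links $i$ and $i\pm1$, the map $\Gamma_\pm$ sends its port in link $i\pm1$ to a multiple of its port in link $i$. It vanishes on the other ports. The space $E$ has dimension $O(m)$ and collects the contributions of $V$, $Z_{i-1}$, $Z_i$ and $Z_{i+1}$.

The objects $\Delta,\Gamma_\pm,E$ depend only on $\tau$ and on three boosts, for which there are $n^{O(1)}$ choices. We may therefore assume that the applications of (8), (11) and (12) below hold for all these choices, and hence for all $v$ simultaneously. Let $P$ be the projection on the local ports of link $i$.

(a) *We have $\operatorname{tr}\Delta=o(w)$.* Suppose first that $\rho_i>0$. By (13),
$$P(R-\Delta)\omega_i\in P\big(E+\operatorname{span}\{p_i,u_i',\Delta p_i,\Delta u_i'\}\big).$$
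By (8), the projections of $\omega_i$ on this space and on the bridge ports have norm $o(1)$. Hence $\omega_i^T\Delta\omega_i=\omega_i^TR\omega_i+o(1)=o(1)$. On the other hand, (8) with $M=(I+\Delta)^{1/2}$ gives $\omega_i^T\Delta\omega_i=\operatorname{tr}\Delta/w+o(1)$.

If $\rho_i=0$, we are free to choose $\sigma_i$. The local entries of $\Delta$ are $\tanh(\sigma_i+\operatorname{artanh}\Lambda_{jj})$. Their sum changes sign on $[-\ell,\ell]$ and has derivative at most $w$, so it has modulus at most 1 at some point of $\Sigma$. The bridge entries contribute $O(w/\ell^2)$.

(b) *We have $\mu_i\le\rho_i$.* Below, $x$ ranges over $\{p_i,u_i\}$. For $x'\in\{p_i,u_i\}$, the number $x^T\Delta x'$ is a sum of statistics with $\|F\|_2=O(S^{-1/2})$. Its mean is $o(1)$ by (a), because $\mathbb E\,x_jx_j'$ is $O(1/w)$ on every port and is the same on all local ports. So $x^T\Delta x'=o(1)$ by (11). Also $x^T\Delta\omega_i=O(\eta)$ by (8), when $\rho_i>0$. Therefore
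$$x^T\Delta b_i^\circ=o(\mu_i)+O(\eta\rho_i).$$
Up to errors of the same size, $p_i^Ta_i^\circ=\beta_i$ and $u_i^Ta_i^\circ=\alpha_i$. It follows that
$$\mu_i\le O(\eta\rho_i)+3\max_x|x^Tg|. \tag{14}$$
Now $Pg\in PE$ and $\|(I-P)x\|=O(1/\ell)$. By (12), $|x^Tg|=o(1)\|g\|$. Together with (13) and (14), this proves (b). Put $\chi_i=\mu_i/\rho_i\le1$, with $0/0=0$.

(c) *A neighbour cannot transmit much more than $\rho_i$.* Let $|i-t|\le\ell$ and $i'=i\pm1$, and write $\Gamma=\Gamma_\pm$. Reduce the $N\ell$ entries of $\Gamma$ of largest modulus to the smallest modulus among them. This gives $\tilde\Gamma=D\Gamma$, where $D$ is a diagonal contraction supported on the ports of link $i$ that face link $i'$. With $\gamma=\|\tilde\Gamma\|_F/\sqrt w$, we have
$$\|\tilde\Gamma\|\le\gamma\sqrt{w/(N\ell)}.$$
Multiply (13) by $D$, and apply the projection $\Pi$ on the orthogonal complement of $DE+\tilde\Gamma\operatorname{span}\{p_{i'},u_{i'}'\}$. We obtain
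$$\rho_{i'}\|\Pi\tilde\Gamma\omega_{i'}\|\le\|g\|\le4\rho_i.$$
Since $\Pi$ removes only $O(m)$ dimensions, $\|\Pi\tilde\Gamma\|_F\ge(1-o(1))\gamma\sqrt w$. Thus (8) yields
$$\gamma\rho_{i'}\le5\rho_i. \tag{15}$$

(d) *The ratios $\chi_i$ decay along the chain.* Let $x'\in\{p_{i'},u_{i'}\}$. The coordinates of $x$ and $x'$ are $O(S^{-1/2})$, so $\|\tilde\Gamma x'\|$ and $\|\tilde\Gamma^Tx\|$ are $O(\gamma\sqrt h)$. The number $x^T\tilde\Gamma x'$ is a statistic with $\|F\|_2=O(\gamma/\sqrt S)$. Its mean is zero, because each of its terms contains the sign $\epsilon_G$ exactly once. By (11), it is $O(\gamma/\ell)$. Using also (3), (8) and (15), we get
$$\|\tilde\Gamma b_{i'}^\circ\|=O\big(1+\sqrt h\,\chi_{i'}\big)\rho_i,\qquad |x^T\tilde\Gamma b_{i'}^\circ|=O\big(\eta+\chi_{i'}/\ell\big)\rho_i. \tag{16}$$

By (13), the vector $g-\tilde\Gamma_-b_{i-1}^\circ-\tilde\Gamma_+b_{i+1}^\circ$ lies in the sum of $E$ and the span of the $2N\ell$ ports at which entries were reduced. The part of $x$ on these ports has norm $O(\sqrt{N\ell/S})=O(\eta)$. Applying (12) to $E$ with these coordinates set to zero, we see that the projection of $x$ on the whole sum has norm $O(\eta)$. Since $\eta\sqrt h=1/\ell$, (14) and (16) give
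$$\chi_i\le O(\eta)+O(1/\ell)\max\{\chi_{i-1},\chi_{i+1}\}.$$
After $\ell$ iterations of this inequality, $\chi_t=O(\eta)$.

(e) The step enlarges $Z_t$ by two mutually orthogonal subspaces. They consist of the parts orthogonal to $Z_t$ of the vectors $P_t(a+b)$ and $P_t(a-b)$, as $v$ ranges over $V$. A boost only rescales such a vector. After the boost, its $Y_t$-component $\rho_t(R\omega_t\pm\omega_t)$ has norm at least $\rho_t$, while its inner product with $p_t$ or $u_t$ is $O(\mu_t+\eta\rho_t)=O(\eta\rho_t)$.

This holds for every $v\in V$. Hence the projections of $p_t$ and $u_t$ on both new subspaces have norm $O(\eta)$. As $w\eta^2=O(K_0\ell)$, the lemma follows. ∎

**Lemma 3.6.** *Let $K_0\le K\le K_0\ell^{3/2}$. Outside a negligible event, if links $t-1,t,t+1$ are $K$-quiet at a given time, then link $t$ is $0.8K$-quiet at that time.*

*Proof.* Take a net of $e^{O(m)}$ points in the unit sphere of $Z_t\times Z_t$. If the conclusion fails, then some net point $(y,z)$ satisfies
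$$F:=y^Tp_t+z^Tu_t\ge0.99\sqrt{1.6K/w}.$$
This is a sum of statistics with mean zero. Its part on the local groups satisfies $\|F\|_2^2\le1/(hS)=(1+o(1))/w$, since the random signs make the cross terms vanish.

Let $\varepsilon$ be as in Lemma 3.4, and put $B=\sqrt{\varepsilon/(Kw)}$. Split $F$ into its bridge part, the local values of modulus above $B$, and the remaining part $F'$. We apply (9) to the first two parts.

- The bridge part involves $2S/\ell^2$ groups, so $\varepsilon\|F\|_1=O(\sqrt{K/(w\ell)})$.
- The large local part has $\|F\|_1\le2/(wB)$, so $\varepsilon\|F\|_1=O(\sqrt{\varepsilon K/w})$.

For both parts, $\sqrt{hN}\|F\|_2=O(\sqrt{K/(w\ell)})$. Outside a negligible event, their deviations from their means are thus $o(\sqrt{K/w})$. Consequently
$$F'-\bar F'\ge\sqrt{1.5K/w}. \tag{17}$$

Now condition on all reflections except $R_t$, and on all groups except the local groups of layer $t$. If $R_t$ were uniform, these groups would be independent of $\tau$. Since $B\sqrt{K/w}=o(1/w)$, the martingale inequality would bound the probability that (17) holds at some net point by $e^{O(m)}e^{-(3/4-o(1))K}$.

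On the event that link $t$ is $K$-quiet,
$$\ln\mathcal L\le(1+o(1))\frac w4\operatorname{tr}(A^{-1}\Phi)\le\Big(\frac12+o(1)\Big)K.$$
By Lemma 3.3, the true probability that link $t$ is $K$-quiet and (17) holds at some net point is at most $n^{O(m)}e^{-(1/4-o(1))K}$. This is negligible, since $K\ge N$. ∎

We can now prove the main result.

**Theorem 3.1.** *Let $n$ be larger than an absolute constant, and let the positive integers $k,q$ and the number $\kappa$ satisfy (2). The random problem (QP) of Section 2 has $n$ variables, condition number at most $\kappa$ and a fixed interior starting point $x^0$. For every randomized $k$-step method whose Newton steps (1) have width $q$, with probability at least $1-\exp(-qk\ln^3n)$,*

(i) $\quad\|\hat x-x^*\|\ge0.99\,\|x^0-x^*\|$;

(ii) $\quad f(\hat x)-f(x^*)\ge\frac17\big(f(x^0)-f(x^*)\big)$.

*Proof.* Initially $Z_t=0$. The number $p_t^Tu_t$ is $r^2/S$ times a sum of at most $S$ independent signs. So, outside a negligible event, links $1,\dots,T$ are all $K_0$-quiet.

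Suppose that an interval of links is $K_0$-quiet before a step. Apply Lemma 3.5, and then apply Lemma 3.6 with $K=0.8^iK_0\ell^{3/2}$ for $i=0,1,\dots$, until the level is at most $K_0$. This takes fewer than $\ell$ applications. Hence the interval, shortened by $3\ell$ at each end, is $K_0$-quiet after the step. After all $k+1$ steps, at most $6\ell(k+1)=o(T)$ links have been lost.

For each link in the interior of the final interval, apply (12) to the span of $P_t(\hat x-x^0)$. This vector is then almost orthogonal to $P_t(u_+-x^0)=\frac12P_t(p+u)$, and so
$$\|P_t(\hat x-u_+)\|\ge(1-o(1))\|P_t(x^0-u_+)\|.$$
For every $t\ge1$ we have $\|P_t(x^0-u_+)\|^2=(\frac12+o(1))\|P_tu\|^2=\Theta(S)$, and link 0 contributes $O(S)$. Summing over the links and using (4), we obtain
$$\|\hat x-x^*\|^2\ge(1-o(1))\|x^0-x^*\|^2=\big(\tfrac12-o(1)\big)\|u\|^2.$$
This proves (i).

The least eigenvalue of $Q$ is $1/(2h-1)$, so
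$$f(\hat x)-f(x^*)\ge\big(\tfrac18-o(1)\big)\|u\|^2/h.$$
On the other hand, expansion of $f$ at $u_+$ gives
$$f(x^0)-f(x^*)=u_-^Tx^0+\tfrac18(p+u)^TQ(p+u)+o(1).$$
The first term is at most $|u|^Tx^0=\|u\|^2/(2h)$. In the second term, link 0 contributes $O(S/h)$, and the other links contribute
$$\tfrac18\sum_{t\ge1}\big(\|P_tp\|^2-\|P_tu\|^2\big)+o(1)=\big(\tfrac14+o(1)\big)\|u\|^2/h.$$
The ratio of the two errors is therefore at least $1/6-o(1)$, which proves (ii).

The excluded events have total probability $e^{-\Omega(N)}$, and $N=2qk\ell^4$. This bound holds for every seed, and hence also for the randomized method. ∎

## 4. Final Remarks

The accelerated projected gradient method reduces the objective error by any constant factor with $O(\sqrt\kappa)$ products with $Q$ [18]. Theorem 3.1 therefore determines the worst-case number of steps for such a reduction, up to logarithmic factors, whenever $\kappa\le\sqrt{n/q}$. In this range, exact Newton systems with freely chosen weights and $q$ right-hand sides save at most a polylogarithmic factor over gradient steps.

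The small failure probability gives a further conclusion. Suppose that a method also receives $qk\ln^2n$ bits of arbitrary information about the problem, even about $x^*$. These bits can be guessed at random, so (i) and (ii) still hold with probability tending to 1.

The theorem does not apply to methods that read the entries of $Q$ or exploit its structure, as in [19] for M-matrices. Nor does the proof cover linear programming, since it uses the bound $\|\Lambda\|\le1-1/h$ that comes from strict convexity.

For $q=1$, the algorithm of [1], started at the centre of the box, reaches the accuracy in (ii) on our problems in $O(\sqrt n\ln n)$ steps. We have not determined the exact exponent between $1/4$ and $1/2$. Our exponent is limited by the factors $n^{O(m)}$, which the proof treats as arbitrary information about each layer.
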